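# Linear time logic control with matched disturbances and untransformed specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate abstractions of continuous-time systems are usually combined with a strengthening of the specification, which loses even the requirement that a boundary be crossed exactly once. We show that this strengthening can be avoided. We consider sample-and-hold control with a given period, a compact state constraint and half-space propositions, and we require the controller to exclude infinitely many boundary crossings in finite time. The system must be controllable from its disturbance, and the control must either enter through disturbance channels or take finitely many values. For any two disturbance levels we compute one finite abstraction which, for every LTL$_{-X}$ formula, is sound at the lower level and complete at the higher one. The problem becomes undecidable, despite the gap between the levels, if the condition on the control is dropped, if the period is left free, or if chattering trajectories are ignored.

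## I. Introduction

A common way to design a controller for a temporal logic specification is to solve a game on a finite abstraction. For controllable discrete-time linear systems with suitably adapted propositions, Tabuada and Pappas [2] show that nothing is lost in this step. Zhang, Zhu and Yang [1] isolate two properties behind this result.

- **(TP-1)** The system and its abstraction can be controlled to satisfy the same formulas.
- **(TP-2)** A strategy for the abstraction yields a controller for the system.

They show that both can fail for continuous-time linear systems with disturbances and the abstractions of Pola and Tabuada [3]. Their remedy is to shrink the region of every literal. This recovers a form of (TP-2), but not (TP-1). They also assume that no trajectory crosses boundaries infinitely often in finite time.

Shrinking regions remains a standard device [4]. The closest completeness results are due to Liu [5], [6]. His continuous-time theorem covers Lipschitz dynamics and general regions. It needs a disturbance acting directly on every state coordinate, a gap between two disturbance levels, and a further gap between two labelings. Recent work computes disturbance margins of a given symbolic controller in discrete time [7], or avoids chattering of diffusions through hysteresis in the labeling [8].

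This paper keeps the formula and its regions unchanged, and lets the disturbance act through as few as one channel. Under the assumptions listed in the abstract, we obtain the following results.

1. For any rational levels $\lambda^-<\lambda^+$, a computable finite abstraction reproduces the exact sequences of labels between sampling instants (Theorem 1). Stability is not needed.
2. If any sample-and-hold controller enforces a formula at level $\lambda^+$, then the abstraction yields a finite-state controller enforcing the same formula at level $\lambda^-$. This holds for any semialgebraic sensor (Theorem 2). For each formula, (TP-1) and (TP-2) are thus recovered at all positive rational levels except at most one (Corollary 1).
3. Undecidability appears when the control is unmatched, even though the disturbance reaches every state (Theorem 3). It also appears when the period is free, or when finiteness of crossings is assumed rather than enforced (Theorem 4).

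The positive results cover every controllable system $\dot x=\mathbf Ax+\mathbf B(u+v)$ with rational data. Absorbing rounding errors into a disturbance gap is Liu's idea, and the use of noise to obtain decidability goes back at least to Fränzle [9]. The difficulty here is that an arbitrarily small rounding can change the order of crossings. We show that excluding chattering forces every trajectory to keep away from all boundaries during part of each period. We round only there, and never at the sampling instants.

Sections II and III fix the systems and the logic. Section IV constructs the abstraction, and Section V transfers controllers in both directions. Section VI proves the undecidability results, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm. The closed $r$-neighborhood of a set $X$ is $X^r$. The set of non-empty finite strings over $Y$ is $Y^+$. For a string $w$, $\mathrm{red}(w)$ is obtained by merging equal adjacent letters. Semialgebraic sets have real algebraic coefficients.

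### B. Systems with disturbance inputs

We consider

$$\Sigma:\quad \dot x=F(x,u,v)\triangleq\mathbf Ax+\mathbf Bu+\mathbf G\big(g(x,u)+v\big),\qquad x\in\mathbb R^n,\ u\in U,\ v\in\lambda V .$$

Here $g$ is a polynomial map and $\lambda\ge0$ is the *disturbance level*. Linear systems are the case $g=0$.

**Convention.** *The matrices and $g$ have rational coefficients. The state constraint $X$ and the set $V$ are rational polytopes, and $0$ is interior to $V$. The set $U$ is non-empty, compact and semialgebraic. The initial set $X_0\subseteq X$ is non-empty and semialgebraic.*

Sections IV and V use two assumptions.

- **(A1)** The pair $(\mathbf A,\mathbf G)$ is controllable.
- **(A2)** Either $\operatorname{im}\mathbf B\subseteq\operatorname{im}\mathbf G$ (the control is *matched*), or $U$ is finite.

**Definition 1.** A *$\lambda$-arc with input $u\in U$* is an absolutely continuous curve $\mathbf x$ on a compact interval such that $\dot{\mathbf x}(t)=F(\mathbf x(t),u,\mathbf v(t))$ almost everywhere, for some measurable $\mathbf v$ with values in $\lambda V$.

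### C. Two decision procedures

By the Tarski–Seidenberg theorem [10], a set defined by a first-order formula over the real field is effectively semialgebraic. One can decide whether it is empty and, if it is not, compute an algebraic point in it.

The Büchi–Landweber theorem [11] concerns finite sets $O,U_0$ and an $\omega$-regular language $\mathcal L\subseteq(O\times U_0)^\omega$. One can decide whether some $f:O^+\to U_0$ places every sequence $(o_0,f(o_0))(o_1,f(o_0o_1))\cdots$ in $\mathcal L$. If so, one can compute a finite-state such $f$.

## III. Linear temporal logic LTL$_{-X}$

### A. Satisfaction relation

Fix a finite set $\mathbb P$ of rational open half-spaces $p=\{x:c_p^Tx+d_p<0\}$ with $c_p\ne0$. The *label* of $x$ is $\Pi(x)=\{p\in\mathbb P:x\in p\}$. Formulas of LTL$_{-X}$ are built from $\mathbb P$ using Boolean connectives and $\mathbf U$, with the usual semantics on infinite words. We write $\Diamond$ for "eventually" and $\Box$ for "always".

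**Definition 2.** A curve on a compact interval is *tame* if the interval splits into finitely many intervals, possibly single points, on which the label is constant. Its *word* is the sequence of these labels, reduced by $\mathrm{red}$.

A curve on $[0,\infty)$ is tame if its restrictions to compact intervals are. It *satisfies* $\varphi$ if the concatenation of its words on $[0,\tau],[\tau,2\tau],\dots$ does.

Formulas of LTL$_{-X}$ do not detect finite repetition of letters. Hence satisfaction is independent of $\tau>0$ and agrees with the word semantics of [1], [12]. Tameness is the finiteness of the set of tipping points on bounded intervals, which is assumed in [1, Remark 1].

### B. Satisfaction under control

A *sensor* is a semialgebraic relation $S\subseteq X\times\mathbb R^l$ in which every state has at least one reading. The identity relation gives state feedback.

**Definition 3.** A *controller with period $\tau$* is any map $C:(\mathbb R^l)^+\to U$. A *run at level $\lambda$* is a continuous curve $\mathbf x$ on $[0,t]$ or $[0,\infty)$ starting in $X_0$. Its part in the $k$-th period must be a $\lambda$-arc with input $C(y_0\cdots y_k)$, for readings with $(\mathbf x(i\tau),y_i)\in S$.

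The controller *enforces $\varphi$ at level $\lambda$* if all runs stay in $X$ and are tame, and all runs on $[0,\infty)$ satisfy $\varphi$.

Since $X$ is compact, every run of an enforcing controller extends to $[0,\infty)$. Our controllers hold their input constant during a period, as in [6], whereas [1] allows arbitrary waveforms.

**Example 1.** Let $\dot x=-x+u+v$ with $|u|\le3$, $|v|\le1$, $X=[-4,4]$ and $x(0)=-1$. Let $p=\{x<0\}$. The constant input $3$ enforces $p\,\mathbf U\,\Box\neg p$.

The transformation of [1] with parameter $\delta$ requires a sample below $-\delta$ followed immediately by a sample of at least $\delta$. Its soundness theorem requires consecutive samples to differ by at most $\delta$. So that method fails on this example for every $\delta>0$.

**Example 2.** In the same system with $u=0$, the curve $\varepsilon e^{-1/t}\sin(1/t)$ is a trajectory from $0$ for small $\varepsilon>0$. It is not tame. Thus tameness is a real obligation on the controller.

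## IV. Finite abstraction preserving words

Assume (A1) and (A2). Fix rational $\tau>0$ and $0\le\lambda^-<\lambda^+$, and put

$$\lambda_i=\lambda^-+i(\lambda^+-\lambda^-)/3,\qquad i=0,1,2,3.$$

Choose a rational $\gamma\in(0,1]$ such that $(\lambda_iV)^\gamma\subseteq\lambda_{i+1}V$ for $i<3$. Let $L\ge1$ bound $\|F\|$ on $X^2\times U\times\lambda_3V$. By pole placement, compute a rational $\mathbf K$ such that $\mathbf N=\mathbf A+\mathbf G\mathbf K$ is nilpotent.

Constants hidden in $O(\cdot)$ come from matrix norms and bounds of polynomials on compact sets. They are computable from the data and from previously fixed constants, and they are uniform in $u\in U$.

### A. Two modifications of an arc

The first modification moves the endpoints.

**Lemma 1.** *For rational $h>0$ one can compute $K_h$ with the following property. For any $e_0,e_1\in\mathbb R^n$ with $\|e_0\|,\|e_1\|\le\eta$ and $K_h\eta\le\gamma$, there is a polynomial curve $\mathbf e$ on $[0,h]$ from $e_0$ to $e_1$, of degree at most $2n$, with $\|\mathbf e(t)\|\le K_h\eta$. Adding $\mathbf e$ to a $\lambda_1$-arc in $X^1$ gives a $\lambda_2$-arc in $X^2$ with the same input.*

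*Proof.* The pair $(\mathbf N,\mathbf G)$ is controllable, so its Gramian $W$ on $[0,h]$ is invertible. The polynomial input

$$\nu(t)=\mathbf G^Te^{\mathbf N^T(h-t)}W^{-1}(e_1-e^{\mathbf Nh}e_0)$$

steers $\dot{\mathbf e}=\mathbf N\mathbf e+\mathbf G\nu$ from $e_0$ to $e_1$. The solution has degree at most $2n$, and both $\mathbf e$ and $\nu$ are $O(\eta)$. If $\mathbf x$ has disturbance $\mathbf v$, then $\mathbf x+\mathbf e$ has disturbance

$$\mathbf v+\mathbf K\mathbf e+\nu+g(\mathbf x,u)-g(\mathbf x+\mathbf e,u)=\mathbf v+O(\eta).$$

Take $K_h$ larger than the hidden constants. ∎

The second modification keeps the endpoints and simplifies the curve. Its bounds do not deteriorate on short intervals.

**Lemma 2.** *One can compute $h_1>0$ and an integer $M$ with the following property. Let $\mathbf x$ be a $\lambda_0$-arc in $X^1$ on $[a,b]$, where $0<b-a\le h_1$. Then some $\lambda_1$-arc in $X^2$ with the same input and endpoints is polynomial of degree at most $2n$ on each of $M$ equal subintervals.*

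*Proof.* Put $k(x)=g(x,u)-\mathbf Kx$ and $\nu=k(\mathbf x)+\mathbf v$, so that $\dot{\mathbf x}=\mathbf N\mathbf x+\mathbf Bu+\mathbf G\nu$. The values of $\nu$ lie within $O(h_1)$ of the convex set $k(\mathbf x(a))+\lambda_0V$. The same holds for the function $\bar\nu$ obtained by averaging $\nu$ on each subinterval.

Let $\pi$ be the $L^2$ projection of $\nu-\bar\nu$ onto the polynomials of degree below $n$. Rescale $[a,b]$ to $[0,1]$. The function $\nu-\bar\nu$ is bounded and has mean zero on each subinterval, so its first $n$ Legendre coefficients are $O(1/M)$. Hence $\sup\|\pi\|=O(1/M)$, uniformly in $b-a$.

Let $\tilde{\mathbf x}$ start at $\mathbf x(a)$ and solve the same linear equation with $\tilde\nu=\bar\nu+\pi$ in place of $\nu$. It has the required polynomial form. The entries of $e^{\mathbf N(b-t)}$ have degree below $n$, so they are orthogonal to $\tilde\nu-\nu$. Therefore $\tilde{\mathbf x}(b)=\mathbf x(b)$.

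Finally, $\tilde{\mathbf x}=\mathbf x(a)+O(h_1)$. Its disturbance $\tilde\nu-k(\tilde{\mathbf x})$ thus lies within $O(h_1+1/M)$ of $\lambda_0V$. Choose $h_1$ and $1/M$ small enough. ∎

### B. Critical states

For $p\in\mathbb P$, let $r_p$ be the least $r\ge1$ with $c_p^T\mathbf A^{r-1}\mathbf G\ne0$. By (A1), $r_p\le n$. Define

$$\ell_{p,0}=c_p^Tx+d_p,\qquad \ell_{p,j}=c_p^T\mathbf A^{j-1}F(x,u,v)\quad(1\le j\le r_p).$$

Only $\ell_{p,r_p}$ depends on $v$. Along any arc, $\frac{d}{dt}\ell_{p,j}=\ell_{p,j+1}$ almost everywhere for $j<r_p$.

**Definition 4.** A state $x$ is *$\kappa$-critical for $u$* if there are $p\in\mathbb P$ and $v\in\lambda_1V$ with $|\ell_{p,j}(x,u,v)|<\kappa$ for all $0\le j\le r_p$.

**Lemma 3.** *One can compute a rational $\kappa>0$ with the following property. Suppose a $\lambda_1$-arc $\mathbf x$ in $X$ on $[0,t]$, with $0\le t\le\tau$, ends at a state that is $\kappa$-critical for its input. Then there is a non-tame $\lambda_2$-arc in $X^2$ from $\mathbf x(0)$ with the same input and duration at most $\tau$.*

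*Proof.* Let $p$ and $v^*$ witness criticality, and omit the index $p$. Fix $m$ with $c^T\mathbf A^{r-1}\mathbf Gm=1$. For a piecewise continuous scalar signal $\omega$, the disturbance

$$v=v^*+m\big(\omega-\ell_r(x,u,v^*)\big)\tag{1}$$

makes the $r$-th derivative of $\ell_0$ equal to $\omega$.

Suppose we start at $z\in X^1$ with $|\ell_r(z,u,v^*)|\le\omega_0$, and $|\omega|\le\omega_0$. While $\|x-z\|\le Lh_0\le1$, equation (1) gives $\|v-v^*\|=O(\omega_0+h_0)$. Fix $\omega_0>0$ and $0<h_0\le\tau/2$ making this at most $\gamma$. The speed is then at most $L$, so (1) defines a $\lambda_2$-arc in $X^2$ of duration $h_0$.

If $\ell_0,\dots,\ell_{r-1}$ vanish together before this arc ends, we can continue with $\omega=\varepsilon\psi^{(r)}$, where $\psi(s)=e^{-1/s}\sin(1/s)$ and $\varepsilon>0$ is small. Then $\ell_0=\varepsilon\psi$, and every such continuation is non-tame. It remains to reach a common zero.

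**Case 1.** $t\le\tau/2$. Start at $z=\mathbf x(t)$. Hermite interpolation gives $\omega=O(\kappa)$ which brings $\ell_0,\dots,\ell_{r-1}$ to zero in time $h_0/2$. For small $\kappa$ the required bounds hold.

**Case 2.** $t>\tau/2$. Criticality is an open condition, so we may assume $t<\tau$. The rows $c^T\mathbf A^j$ with $j<r$ are independent. Indeed, multiplying a relation with top index $j$ by $\mathbf A^{r-1-j}\mathbf G$ leaves only its top term.

Hence some $e_1=O(\kappa)$ makes $\ell_0,\dots,\ell_{r-1}$ vanish at $z=\mathbf x(t)+e_1$. Also $\ell_r(z,u,v^*)=O(\kappa)$. For small $\kappa$, Lemma 1 on $[t-\tau/2,t]$ redirects the arc to $z\in X^1$, and we apply (1) from there. ∎

From now on, "critical" refers to this $\kappa$.

### C. Passing through a gate

Choose $h\le\min(h_1,1/L)$ with $\tau/h$ an integer. Take it so small that every $\ell_{p,j}(\cdot,u,v)$, with $v\in\lambda_1V$, varies by at most $\kappa/2$ over distance $Lh$ in $X^1$. Put

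$$J=(\tau/h)(1+n^2|\mathbb P|),\qquad h_2=4^{-n|\mathbb P|-1}h .$$

Choose a rational $\eta>0$ such that $K_{h_2}\eta\le\gamma$ and $\|c_p\|_1K_{h_2}\eta<\kappa h_2^n/2$ for all $p$.

**Definition 5.** A *gate* is a pair $\theta=(t_\theta,z_\theta)$ with $t_\theta\in h_2\mathbb Z\cap(0,\tau)$ and $z_\theta\in\eta\mathbb Z^n\cap X^2$. A *$\lambda$-spline* is a $\lambda$-arc in $X^2$ with at most $MJ+3$ polynomial pieces of degree at most $2n$.

There are finitely many gates. The next result is the key step.

**Proposition 1.** *Let $\mathbf x$ be a $\lambda_0$-arc in $X$ on $[0,\tau]$ which meets no state critical for its input. Then $\mathbf x$ is tame, and its word has length at most $2J+1$. Moreover, some $\lambda_2$-spline with the same input and endpoints passes through a gate and has the same label as $\mathbf x$ at every time.*

*Proof.* Fix a grid interval $I=[ih,(i+1)h]$ and $p\in\mathbb P$. The state $\mathbf x(ih)$ is not critical. So either $|\ell_{p,j}|\ge\kappa$ there for some $j<r_p$, or $|\ell_{p,r_p}|\ge\kappa$ there for every $v\in\lambda_1V$. In the latter case the sign is independent of $v$, because $V$ is convex.

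By the choice of $h$, there are an index $j$ and a sign $s$ such that

$$s\,\ell_{p,j}\ge\kappa/2\quad\text{along every $\lambda_1$-arc on $I$ starting at }\mathbf x(ih).\tag{2}$$

For $j=r_p$ this is meant almost everywhere.

**Claim 1.** *The arc $\mathbf x$ is tame, with the stated bound.*

By (2), $\ell_{p,j-1}$ is strictly monotone on $I$ when $j>0$. Rolle's theorem then shows that $\ell_{p,k}$ has at most $j-k$ zeros in $I$ for $k<j$. Cut $[0,\tau]$ at the grid points and at all these zeros, for all $I$ and $p$. This gives at most $J$ pieces, and the label is constant in the interior of each.

Now apply Lemma 2 on every piece, and let $\tilde{\mathbf x}$ be the concatenation of the results.

**Claim 2.** *We have $\Pi(\tilde{\mathbf x}(t))=\Pi(\mathbf x(t))$ for all $t$.*

Fix a piece $[a,b]\subseteq I$, a proposition $p$ and its index $j$. Write $y_k$ and $\tilde y_k$ for $\ell_{p,k}$ along the two arcs. We show by downward induction that they have the same constant non-zero sign on $(a,b)$. For $k=j$ this is (2).

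Suppose it holds for $k+1$. Then $y_k$ and $\tilde y_k$ are strictly monotone. They agree at $a$ and $b$, since $\ell_{p,k}$ does not depend on $v$. So they map $(a,b)$ onto the same open interval, which omits zero by our choice of cuts. The case $k=0$, together with the equality of the arcs at the cuts, proves the claim.

**Claim 3.** *On some interval of length $4h_2$, we have $|\ell_{p,0}(\tilde{\mathbf x}(t))|\ge\kappa h_2^n/2$ for all $p$.*

Suppose $\dot y$ has constant sign and $|\dot y|\ge\alpha$ on an interval of length $d$. According to the sign of $y$ at the midpoint, $y$ has constant sign and $|y|\ge\alpha d/4$ on the first or the last quarter.

Start from $[0,h]$ and (2). Apply this observation at most $n$ times for each proposition in turn, always keeping the selected quarter. At most $n|\mathbb P|$ steps are used, and each factor $d/4$ is at least $h_2$. The claim follows.

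This interval contains $[t_\theta-h_2,t_\theta+h_2]$ for some $t_\theta\in h_2\mathbb Z$. Let $z_\theta$ be a point of $\eta\mathbb Z^n$ nearest to $\tilde{\mathbf x}(t_\theta)$. Apply Lemma 1 on both sides of $t_\theta$, with a correction that equals $z_\theta-\tilde{\mathbf x}(t_\theta)$ at $t_\theta$ and vanishes at $t_\theta\pm h_2$. By Claim 3 and the choice of $\eta$, no label changes. At most three breakpoints are added. ∎

### D. Construction of the abstraction

**Lemma 4.** *One can compute a finite set $U_0\subseteq U$ admitting a map $u\mapsto\hat u$ from $U$ to $U_0$ such that every $\lambda_2$-arc in $X^2$ with input $\hat u$ is a $\lambda_3$-arc with input $u$.*

*Proof.* If $U$ is finite, take the identity. Otherwise write $\mathbf B=\mathbf G\mathbf D$. The same curve results from the input $u$ if we add $\mathbf D(\hat u-u)+g(x,\hat u)-g(x,u)$ to the disturbance. This term is $O(\|\hat u-u\|)$. So it suffices to choose one point of $U$ in each box of a fine grid that meets $U$. ∎

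For $a\in U_0$, a gate $\theta$ and a word $w$ of length at most $2J+1$, define three subsets of $X$. All splines below have input $a$.

- $E(a)$ consists of the states from which no $\lambda_1$-spline, of duration between $0$ and $\tau$, ends outside $X$ or at a state critical for $a$.
- $H(a,\theta,w)$ consists of the states joined to $z_\theta$ by a $\lambda_2$-spline on $[0,t_\theta]$ with word $w$.
- $H'(a,\theta,w)$ consists of the states reached from $z_\theta$ by a $\lambda_2$-spline on $[t_\theta,\tau]$ with word $w$.

These sets are effectively semialgebraic. A spline is described by boundedly many breakpoints and coefficients. A continuous piecewise polynomial curve is an arc exactly when, at each time interior to a piece, some $v\in\lambda V$ gives its derivative. This uses the compactness of $V$ and semialgebraic choice.

Having a reduced word $w$ is also first-order. It says that some increasing sequence of times carries the labels of $w$, and that no sequence of $|w|+1$ increasing times has all consecutive labels distinct.

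**Definition 6.** The states of the abstraction $T(\lambda^-,\lambda^+)$ are the cells of the finite partition $Q$ of $X$ generated by $X_0$ and the sets above. An input $a\in U_0$ is *enabled* at $q$ if $q\subseteq E(a)$. In that case we put $q\xrightarrow{a,w}q'$ whenever, for some $\theta,w',w''$,

$$q\subseteq H(a,\theta,w'),\qquad q'\subseteq H'(a,\theta,w''),\qquad w=\mathrm{red}(w'w'').$$

**Theorem 1.** *Under (A1) and (A2), $T(\lambda^-,\lambda^+)$ is computable. For every cell $q$, state $x\in q$ and input $u\in U$, the following hold.*

1. *If $a$ is enabled at $q$, every $\lambda^-$-arc from $x$ with input $a$ and duration at most $\tau$ stays in $X$ and is tame. If it has duration $\tau$, word $w$ and endpoint in $q'$, then $q\xrightarrow{a,w}q'$.*
2. *If $q\xrightarrow{\hat u,w}q'$, then for **every** $x'\in q'$ there is a tame $\lambda^+$-arc from $x$ to $x'$ with input $u$, duration $\tau$ and word $w$.*
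3. *If $\hat u$ is not enabled at $q$, some $\lambda^+$-arc from $x$ with input $u$ and duration at most $\tau$ leaves $X$ or is not tame.*

*Proof.* Computability follows from the Tarski–Seidenberg theorem.

(1) Suppose the arc leaves $X$ or meets a critical state. Then some initial part lies in $X^1$ and ends outside $X$ or at a critical state. Cut this part at the multiples of $h$ and apply Lemma 2. The resulting spline contradicts $x\in E(a)$.

So all such arcs stay in $X$, avoid critical states and extend to duration $\tau$. Proposition 1 gives tameness. Splitting its spline at the gate gives the transition.

(2) Take a spline from $x$ to $z_\theta$ with word $w'$, and one from $z_\theta$ to $x'$ with word $w''$. Concatenate them and apply Lemma 4.

(3) Since $q$ is a cell, $x\notin E(\hat u)$. A witnessing spline either leaves $X$, or stays in $X$ and ends at a critical state. In the second case Lemma 3 gives a non-tame arc. In both cases apply Lemma 4. ∎

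## V. Controllers of $\Sigma$ and control strategies of the finite abstraction

Let $S$ be a sensor and $T=T(\lambda^-,\lambda^+)$. The *observation* of a reading $y$ is

$$o(y)=\{q\in Q:(x,y)\in S\text{ for some }x\in q\}.$$

We can compute the finite set $O$ of non-empty observations, and for each $o\in O$ a reading $y_o$ with $o(y_o)=o$.

**Definition 7.** A *control strategy* is a map $f:O^+\to U_0$. An *outcome* is a finite or infinite path

$$q_0\xrightarrow{a_0,w_0}q_1\xrightarrow{a_1,w_1}\cdots$$

with observations $o_k\ni q_k$, such that $q_0\subseteq X_0$ and $a_k=f(o_0\cdots o_k)$. The strategy *enforces* $\varphi$ if $f(o_0\cdots o_k)$ is enabled at $q_k$ along all outcomes, and $w_0w_1\cdots\models\varphi$ for all infinite outcomes.

**Theorem 2.** *Assume (A1) and (A2). Fix a rational period $\tau$ and rational levels $0\le\lambda^-<\lambda^+$. For every sensor and every LTL$_{-X}$ formula $\varphi$ over $\mathbb P$, the following hold.*

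1. *If some controller enforces $\varphi$ at level $\lambda^+$, then some strategy of $T$ enforces $\varphi$.*
2. *If a strategy $f$ of $T$ enforces $\varphi$, then $C(y_0\cdots y_k)=f(o(y_0)\cdots o(y_k))$ enforces $\varphi$ at level $\lambda^-$.*
3. *It is decidable whether such a strategy exists. If one does, a finite-state one can be computed.*

*Proof.* (1) Let $C$ be the controller. Put $u_k=C(y_{o_0}\cdots y_{o_k})$ and $f(o_0\cdots o_k)=\hat u_k$. Given an outcome, choose $x_k\in q_k$ with $(x_k,y_{o_k})\in S$. This is possible because $q_k\in o_k$.

By Theorem 1(2), consecutive points $x_k,x_{k+1}$ are joined by $\lambda^+$-arcs with input $u_k$ and word $w_k$. Together these form a run of $C$.

If $\hat u_k$ were not enabled at $q_k$, Theorem 1(3) would extend this run to one that leaves $X$ or is not tame. Hence the chosen input is always enabled. For an infinite outcome the run satisfies $\varphi$, so $w_0w_1\cdots\models\varphi$.

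(2) By induction and Theorem 1(1), every run stays in $X$ and is tame. Its sampled cells, observations and words form an outcome of $f$. So infinite runs satisfy $\varphi$.

(3) Call $(o_0,a_0)(o_1,a_1)\cdots$ *bad* if some path from an initial cell, consistent with these observations and inputs, reaches a cell where the prescribed input is disabled or produces an infinite word violating $\varphi$. A Büchi automaton recognizes the bad sequences. It guesses the path and simulates an automaton for $\neg\varphi$ on the finite words $w_k$. Apply the Büchi–Landweber theorem to the complement. ∎

The resulting controller has finite memory and finitely many input values. It reads each measurement through a finite semialgebraic partition. Its runs change label at most $2J$ times per period.

Let $\lambda^*(\varphi)\in[0,\infty]$ be the supremum of the levels at which $\varphi$ is enforceable with the given period and sensor, where $\sup\emptyset=0$.

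**Corollary 1.** *Under (A1) and (A2), $\min(\lambda^*(\varphi),\Lambda)$ is computable to any precision for each rational $\Lambda>0$. If $\lambda>0$ is rational and $\lambda\ne\lambda^*(\varphi)$, then for all sufficiently small rational $\varepsilon>0$,*

$$\varphi\text{ is enforceable at level }\lambda\iff\text{some strategy of }T(\lambda,\lambda+\varepsilon)\text{ enforces }\varphi .$$

*A single algorithm decides enforceability on all such instances.*

*Proof.* Enforceability is preserved when the level decreases. By Theorem 2, an enforcing strategy for $T(\alpha,\beta)$ shows $\lambda^*\ge\alpha$, and the absence of one shows $\lambda^*\le\beta$. Testing consecutive points of a fine grid gives the approximation.

If $\lambda+\varepsilon<\lambda^*$, both sides of the equivalence hold. If $\lambda>\lambda^*$, neither holds.

For the algorithm, let $\varepsilon$ run through $\lambda/2,\lambda/4,\dots$. Answer yes when $T(\lambda,\lambda+\varepsilon)$ has an enforcing strategy. Answer no when $T(\lambda-\varepsilon,\lambda)$ has none. Both answers are correct, and one is eventually given. ∎

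## VI. Undecidability outside the assumptions

The systems in this section are linear and asymptotically stable. They satisfy (A1) and use state feedback. Simulating machines by polyhedral differential constraints is classical [13], and undecidability can survive notions of robustness [14]. Here it must survive a disturbance gap and the requirement of tameness.

### A. Unmatched control inputs

We use the undecidability of immortality for piecewise affine maps, which follows from Hooper's theorem [15]; see Kari [16]. Given rational affine maps on finitely many disjoint closed unit squares with integer corners, one cannot decide whether some orbit stays in their union forever.

Take the union of the graphs and rescale. It follows that, for a finite union $R\subseteq[-1,1]^2\times[-1,1]^2$ of rational polytopes, one cannot decide whether $R$ has an *infinite chain*, that is, a sequence with $(z_k,z_{k+1})\in R$ for all $k$.

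**Theorem 3.** *Let $\lambda\in(0,1)$ be rational and $\tau=1$. There are a fixed stable linear system satisfying (A1), fixed $X,V,\mathbb P$, a fixed initial state and a fixed formula $\varphi$ with the following property. From $R$ one can compute a finite union of polytopes $U$ such that:*

1. *if $R$ has an infinite chain, then $\varphi$ is enforceable at level $1$;*
2. *otherwise $\varphi$ is not enforceable at level $\lambda$.*

*Proof.* The input is $u=(\sigma,a,a')\in\mathbb R\times\mathbb R^2\times\mathbb R^2$, and the system is

$$\dot q_1=-q_1+\sigma+v_0,\qquad\dot q_2=-q_2+q_1,\qquad\dot q_3=-q_3+q_2,$$

$$\dot e_i=-e_i+w_i+b_i(u),\qquad\dot w_i=-w_i+v_i\qquad(1\le i\le8).$$

For $i\le4$, the $b_i$ are the coordinates of $a$ and their negatives, and we put $s_i=1$. For $i>4$, they are those of $a'$, and $s_i=-1$. The index $i$ is *active* at an integer time $k$ if $s_i=(-1)^k$. The system is stable and satisfies (A1). Let $X$ bound $|q_1|$ by $2/3$ and the moduli of the other coordinates by $2$.

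For $v_0=0$ and $\sigma=(-1)^k$ on $[k,k+1)$, there is a unique solution with $q^*(t+1)=-q^*(t)$. It has $q_1^*(0)=-\tanh\frac12\approx-0.46$.

On $[0,1]$, $e^t\dot q_2^*$ is a non-zero affine function. Since $\dot q_2^*(1)=-\dot q_2^*(0)$, we get $\dot q_2^*(0)\ne0$. So we can choose $\alpha^*$ such that $Y=q_3^*+\alpha^*q_2^*$ has $\dot Y(0)=\dot Y(1)=0$. As $e^t\dot Y$ is quadratic,

$$\dot Y(t)=\tfrac12\big(1-q_1^*(0)\big)e^{-t}\,t(t-1)\qquad(0\le t\le1).$$

Thus $Y$ attains its maximum $d^*$ exactly at the even integers, and both one-sided second derivatives are negative there.

We use rational constants $0<\rho\le\delta$, with $\delta$ fixed in part (1) below and $\rho$ in part (2). Neither depends on $R$. Put $V=[-\delta,\delta]^9$. Choose rational $\alpha,d,q(0)$ within $\rho$ of $\alpha^*,d^*,q^*(0)$, and let $e_i(0)=w_i(0)=0$. Define

$$y_i=s_i(q_3+\alpha q_2)+e_i-d,\qquad p_i=\{y_i>0\},\qquad r_i=\{s_iq_1<0\},$$

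$$\varphi=\bigwedge_i\neg\Diamond\Big(r_i\wedge p_i\wedge\big(r_i\,\mathbf U\,(r_i\wedge\neg p_i\wedge(r_i\,\mathbf U\,(r_i\wedge p_i)))\big)\Big).$$

The formula forbids $p_i$ from being true, false and true again while $r_i$ holds throughout. Finally, let

$$U=\{(1,\rho z,\rho z'):(z,z')\in R\}\cup\{(-1,\rho z',\rho z):(z,z')\in R\}.$$

(1) Given a chain, use $\sigma=(-1)^k$ and $(z,z')=(z_k,z_{k+1})$ in period $k$. Then $b_i(u)$ does not jump when $i$ is active, so $\dot y_i$ is continuous at those times. Moreover $q-q^*$, $e_i$ and $w_i$ are $O(\delta)$. So are $y_i-(s_iY-d^*)$ and, between sampling instants, its first two derivatives.

Fix short windows around the integers, and then fix $\delta$ small. Then $y_i$ is strictly concave in each window where $i$ is active, and negative outside these windows. Hence $p_i$ holds on at most one interval in each such window, and $r_i$ fails somewhere between any two of them. Also $q_1$ is strictly monotone in each period. Every run is therefore tame, stays in $X$ and satisfies $\varphi$.

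(2) Suppose a controller enforces $\varphi$ at level $\lambda$. Take $v_0=0$. The controller must use $\sigma=(-1)^k$, since its first deviation would drive $|q_1|$ to about $0.80$.

Once $u_k$ is chosen, steer each pair $(e_i,w_i)$ during period $k$ as follows. If $i$ is inactive at $k+1$, steer it to zero. If it is active, arrange that $y_i(k+1)=0$ with left derivative $-\rho/(k+1)$. All starting and target values are $O(\rho)$, so disturbances of size $O(\rho)$ suffice. Fix $\rho$ so that these are at most $\lambda\delta$.

If an active $b_i(u)$ now jumped upward by more than $\rho/(k+1)$, then $y_i$ would be positive just before and just after its zero at $k+1$. This would violate $\varphi$.

Both signs of each active coordinate are tested. The pairs $(z_k,z_k')\in R$ chosen by the controller therefore satisfy $\|z_{k+1}-z_k'\|\le1/(k+1)$. By compactness, a subsequence of the shifts of this sequence converges termwise. Its limit is an infinite chain. ∎

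### B. Free sampling period and assumed tameness

Consider $\ddot y+2\dot y+y=u+v$ with $y\in\mathbb R^9$ and state $(y,\dot y)$. It satisfies (A1) and (A2). The polytope

$$X=\{\|y\|\le2K,\ \|y+\dot y\|\le2K\}$$

is invariant whenever $\|u+v\|\le2K$.

We use deterministic machines with two integer counters, both initially zero. An instruction adds $\pm1$ to a counter, branches on $c_i\le0$, or halts. We may assume that there is one halting instruction and that no instruction jumps to itself. The halting problem for these machines is undecidable [17].

**Theorem 4.** *There is a fixed integer $K$ such that from any machine one can compute $\mathbb P$, an initial state and a formula $\psi$ with the following properties.*

1. *Let $U=[-K,K]^9$ and $V=[-1,1]^9$. If the machine halts, $\psi$ is enforceable at level $1$ for all sufficiently small periods. Otherwise it is enforceable for no period, even at level $0$.*
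2. *Let $U=\{0\}$ and $V=[-K,K]^9$. If the machine does not halt, all tame infinite runs at level $2$ satisfy $\neg\psi$. Otherwise some tame run at level $1$ violates $\neg\psi$.*

*Proof.* We first build a finite undirected graph of *modes*. Each mode carries two residues $j_1,j_2$ modulo $4$.

- Each instruction is a mode with residues $(0,0)$.
- Adding $\pm1$ to counter $i$ is a path to the next instruction through three new modes, with $j_i=\pm1,\pm2,\pm3$ and the other residue zero.
- Each branch of a test passes through one new mode, with residues $(0,0)$ and guard $c_i\le0$ or $c_i\ge1$.

The *lifted graph* has vertices $(\mu,k_1,k_2)$, where $\mu$ is a mode, $k_i\equiv j_i\pmod4$, and any guard holds for $c_i=k_i/4$. Two vertices are adjacent if their modes are adjacent and each $k_i$ differs by at most one.

This is the undirected configuration graph with its edges subdivided. By determinism, eventual halting is preserved along edges in both directions. So the initial vertex is connected to a halting vertex exactly when the machine halts.

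Choose connected finite unions $O_\mu\subseteq\mathbb R^3$ of bounded open rational boxes, which meet exactly for equal or adjacent modes. To obtain them, draw the mode graph without crossings and thicken the half-edges at each vertex.

The counters will be winding numbers. Put $e_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$, and let $\Gamma:\mathbb R\to\mathbb R^2$ be the polygonal spiral with $\Gamma(j)=2^je_j$. A continuous planar curve avoiding $0$ can be written $z=\rho\,\Gamma(\alpha)$ with continuous $\rho>0$ and $\alpha$. For $\alpha\in[j,j+1]$,

$$\rho=N_j(z)\triangleq2^{-j}e_j^Tz+2^{-j-1}e_{j+1}^Tz,\qquad N_{j+4}=N_j/16 .$$

Write $y=(z_1,z_2,\xi,s,\vartheta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^3\times\mathbb R\times\mathbb R$. The region $R_\mu$ is given by $s>0$, $\xi\in sO_\mu$ and $e_{j_i}^Tz_i>0$ for $i=1,2$. We add the condition $\|z_i\|_1<4s$ for a guard $c_i\le0$, and $\|z_i\|_1>4s$ for a guard $c_i\ge1$.

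The set *Safe* is given by

$$y\in\textstyle\bigcup_\mu R_\mu,\qquad|\vartheta|<\tfrac1{10},\qquad\dot\vartheta>1,\qquad|\dot s|<s,$$

together with $|N_j(\dot z_i)|<N_j(z_i)$ whenever $z_i$ lies in the closed quadrant spanned by $e_j,e_{j+1}$, for $0\le j\le3$.

The set *Init* is given by $y\in R_{\rm start}$ and $\|z_i-se_0\|_1<s/50$. The set *Goal* is the part of *Safe* with $y\in R_{\rm halt}$. All three sets are open Boolean combinations of rational half-spaces, which we take as $\mathbb P$. Put

$$\psi=\Diamond\big(\mathit{Init}\wedge(\mathit{Safe}\ \mathbf U\ \mathit{Goal})\big).$$

No boundary hyperplane contains $\{\dot y=0\}$. So we can choose a rational initial state $(y^0,0)$ with $\|y^0\|\le1$ lying on none of them.

**Claim 1.** *If a trajectory satisfies $\psi$, the machine halts.*

Consider its passage from *Init* to *Goal* inside *Safe*. This lasts less than $1/5$. Take $\alpha_i\in(-1,1)$ initially, so that $|\rho_i/s-1|<1/25$ at that time. Almost everywhere $|\frac d{dt}\log(\rho_i/s)|\le2$. Hence $1/2<\rho_i/s<2$ throughout.

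In $R_\mu$ there is a unique integer $k_i\equiv j_i\pmod4$ with $|\alpha_i-k_i|<1$. If $k_i=4c_i$, then

$$2^{4c_i-2}<\|z_i\|_1/s<2^{4c_i+2},$$

so the guards are evaluated correctly.

By compactness, the passage splits into finitely many closed intervals, each spent in one $R_\mu$. The first uses the starting mode and the last uses the halting mode. Consecutive triples $(\mu,k_1,k_2)$ are equal or adjacent. This gives the required path in the lifted graph.

**Claim 2.** *If the machine halts, there is a smooth, eventually constant curve $y^*$ from the initial state which passes from Init to Goal inside Safe. The curve and its first two derivatives are bounded by an absolute constant. Along it, each boundary function $\ell=c^Ty+b^T\dot y+d$ has finitely many zeros, and $|\dot\ell|>9\|b\|_1$ at each.*

Follow a halting path during $0\le t\le1/20$, with $\vartheta=2t-1/20$, constant $s$, and $z_i=s\Gamma(\alpha_i)$. For each edge, first move $\xi/s$ within $O_\mu$ into the next set. Then move $\alpha_i$ to the next value of $k_i$. Let every move start and end with all derivatives zero.

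This curve lies in *Safe*. For small $s$, it and its first two derivatives are bounded by $2$. Join both ends smoothly to rest at $y^0$, and shift time so that the curve starts at time zero.

Next add $\chi(t)(a_0+a_1t)$, where $\chi$ is smooth, has compact support in $(0,\infty)$, and equals one near all boundary contacts. Where $\chi=1$ locally, the state is an invertible affine function of $(a_0,a_1)$. By parametric transversality, almost every small choice makes the curve meet the boundary hyperplanes transversally, one at a time, and finitely often.

Consider a crossing time $t_0$ with $b\ne0$. Change the sign of $\ell$ if necessary so that $\dot\ell(t_0)>0$. Fix a smooth, even, compactly supported function $\beta$, nondecreasing on $[0,\infty)$, with $\beta''(0)=10$. Add

$$\varepsilon^2\beta\big((t-t_0)/\varepsilon\big)\operatorname{sgn}(b)$$

to the curve. This changes $\ell$ by $\varepsilon\|b\|_1\beta'((t-t_0)/\varepsilon)+O(\varepsilon^2)$, and the first term never has sign opposite to $t-t_0$. The nearby zeros therefore lie within $O(\varepsilon^2)$ of $t_0$, where $\dot\ell>9\|b\|_1$ for small $\varepsilon$.

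For small $\varepsilon$ these changes have disjoint supports and create no contact with other hyperplanes. They increase the acceleration by at most an absolute constant. The passage from *Init* to *Goal* persists because the three sets are open. This proves Claim 2.

Put $u^*=\ddot y^*+2\dot y^*+y^*$, and fix an absolute $K\ge\sup\|u^*\|+2$. Part (2) of the theorem follows from the two claims, with disturbance $u^*$. The negative half of part (1) is Claim 1.

For the positive half, put $e=y-y^*$ and $\zeta=e+\dot e$. In period $k$ apply

$$u=u^*(k\tau)-2\operatorname{sgn}\zeta(k\tau),$$

with signs taken componentwise and $\operatorname{sgn}0=1$. Then $\dot\zeta=-\zeta+(u-u^*+v)$. For small $\tau$, each component of the last term has modulus at most $4$ and opposes the sampled sign of $\zeta$. By induction $\|\zeta\|\le4\tau$. It follows that

$$\|e\|\le4\tau,\qquad\|\dot e\|\le8\tau,\qquad\|\ddot e\|\le5 .$$

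Along any run, $\ell$ thus differs from its reference value by $O(\tau)$, and $\dot\ell$ by at most $5\|b\|_1+O(\tau)$. By Claim 2, for small $\tau$ each $\ell$ is strictly monotone near its reference zeros and non-zero elsewhere. All runs are tame, and they satisfy $\psi$ by openness. ∎

By part (1) and Theorem 2, no algorithm can compute from the data a period that suffices whenever all small periods do. Part (2) shows that discarding non-tame trajectories makes even verification undecidable.

## VII. Conclusion and future work

For a given sampling period, assumptions (A1) and (A2) allow a system and one finite abstraction to share their specifications, up to an arbitrarily small change in the disturbance level. The abstraction yields a finite-state controller, and that controller guarantees finitely many boundary crossings in finite time. The undecidability results show that (A2), the given period and the enforcement of tameness cannot simply be omitted.

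The construction uses quantifier elimination, and we make no claim of practical efficiency. We also do not decide enforceability at the level $\lambda^*(\varphi)$ itself. It remains to determine whether Theorem 2 extends to curved regions, or to the arbitrary input waveforms allowed in [1].
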